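# Optimal Data Acquisition when Privacy-Aware Agents Can Leave for a Rival

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Cummings, Elzayn, Gkatzelis, Pountourakis and Ziani, a platform obtains data from privacy-aware agents by offering them a differentially private estimate. An agent who declines receives a fixed outside option. We ask what the platform can achieve if agents may instead move to a rival that offers its own weights and noise level.

We determine the best achievable variance up to universal constants, for all privacy costs, all concave benefit functions, and every bound $k$ on the number of agents a rival can recruit. With $n$ agents, linear benefits and comparable costs, it is $\Theta(1/n+k^{4/3}/n^2)$.

In that regime we also characterize the weights. Against small rivals, it is asymptotically optimal to pool the least privacy-sensitive agents and to weight the others by the inverse cube root of their costs. Against unrestricted rivals, the monopolist's ordering is reversed: if costs differ by less than a factor of two and $n$ is large, the unique optimum gives strictly more weight to agents who care more about privacy.

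## 1 Introduction

Many online services are built from their users' data and paid for with their users' privacy. A larger user base makes such a service more accurate and lets it rely less on any one person. Both effects favor a single large platform. Yet the users of that platform could take their data elsewhere, and a rival could attract them by promising more privacy.

Cummings et al. (2023) isolate the first half of this picture. Their platform releases a weighted mean with Laplace noise, and minimizes its variance subject to each agent preferring the service to an outside option. At the optimum everyone participates, the agents with the lowest privacy costs share a common weight, and the remaining weights are inversely proportional to cost.

Their outside option is a constant, so their platform is a monopolist. We study the case in which the outside option may be another platform of the same kind. How accurate can a platform be if no rival can draw agents away from it, and how should it weight their data?

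### 1.1 Summary of contributions

Call a market *$k$-stable* if participation is voluntary and no rival can make a group of at most $k$ agents strictly better off using only their data. Let $c_i$ be agent $i$'s cost per unit of privacy loss, $f(V)$ the benefit from an estimate of variance $V$, and $o$ the value of joining no platform.

Section 5 treats unrestricted rivals, $k=n$.

- Stable markets exist, and each has one platform that gives every agent positive weight. A single fixed-point equation determines the variance of all of them up to constants (Theorem 1). A monopolist can charge agents what they have gained, $f(V)-o$. A stable platform performs as if it could charge only what they have yet to gain, $f(0)-f(V)$.
- For linear benefits, we find the optimal variance to second order and the limiting optimal weights. For large $n$ and costs within a factor less than two, we find the optimum exactly. Its weights increase with $c_i$ (Theorem 2).

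Section 6 treats every $k$.

- An explicit formula gives the optimal variance on every instance, up to universal constants (Theorem 3). For linear benefits and comparable costs, the monopolist's rate survives exactly when $k=O(n^{3/4})$.
- For linear benefits and $1\ll k\ll n$, we obtain the sharp constant. The problem reduces to the "privacy-constrained" model of Cummings et al., with thresholds $3(2k^2c_i)^{-1/3}$ (Theorem 4).

The sharp results assume that costs lie in a fixed interval. Outside the ranges of Theorems 2 and 4, we determine the variance only up to constants.

## 2 Related work

The closest work is Cummings et al. (2023), whose problem is the case $k=0$ of ours. Fallah et al. (2024) add private costs and payments. Chaudhuri et al. (2025) and Cyffers and Ziani (2026) analyze weighted estimators for fixed personal privacy budgets. Each of these papers has a single platform that faces no entry.

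Several papers study stability in data sharing. In Bassily et al. (2026), agents choose whether to join a data-sharing coalition and choose their own privacy levels. Our agents instead move in groups to a rival that designs a new central estimator. Donahue and Kleinberg (2021) study stable coalitions for mean estimation without privacy costs. Casadesus-Masanell and Hervas-Drane (2015) and Jagadeesan et al. (2023) study competition through disclosure policies and through learning algorithms, respectively. We know of no earlier characterization of a personalized private estimator under entry.

Our stability notion is the core, read as deterrence of entry in the manner of Faulhaber (1975) and Baumol et al. (1982). Three ingredients are classical. Our existence proof is the egalitarian-equivalent argument of Mas-Colell (1980) and Moulin (1987). Equation (4) is a condition of the type introduced by Samuelson (1954). Finally, without sampling error, privacy losses act like transferable payments in a concave cost-sharing game. The polytope in Theorem 2 comes from the core of that game (Shapley, 1971), and the exponent $2/3$ comes from its efficient noise level. With sampling error, accuracy also depends on who bears the privacy loss. This dependence, and the limit on the rival's size, are what our theorems resolve.

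## 3 Differential Privacy Preliminaries

An algorithm is $\varepsilon_i$-differentially private for agent $i$ if changing her data changes the probability of any event by a factor of at most $e^{\varepsilon_i}$ (Dwork et al., 2006). Let $d_1,\dots,d_n$ be i.i.d. in an interval of length one, with variance $\sigma^2>0$. For weights $w\ge0$ summing to one, the estimator $\sum_iw_id_i+\mathrm{Lap}(1/\eta)$ is unbiased and gives agent $i$ the privacy level $\varepsilon_i=w_i\eta$.

We describe the estimator by the nonzero vector $\varepsilon\ge0$. Then $\eta=\sum_i\varepsilon_i$, $w=\varepsilon/\eta$, and its variance satisfies
$$
V(\varepsilon)=\sigma^2\|w\|^2+\frac2{\eta^2}=\frac{\sigma^2\|\varepsilon\|^2+2}{\eta^2},
\qquad
\frac{\partial V}{\partial\varepsilon_i}=\frac2\eta(\sigma^2w_i-V). \tag{1}
$$
Products, inequalities and positive parts of vectors are taken coordinatewise. We write $x(S)=\sum_{i\in S}x_i$, and $1_S$ for the indicator vector of $S$.

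For thresholds $\tau\ge0$, let
$$
\mathrm{OPT}(\tau)=\min\{V(\varepsilon):0\le\varepsilon\le\tau,\ \varepsilon\ne0\},\qquad \mathrm{OPT}(0)=\infty .
$$
This is the privacy-constrained program of Cummings et al. By their Theorem 2, its solution gives a common level to the agents with the largest thresholds and sets $\varepsilon_i=\tau_i$ for the rest.

**Claim 1.** *$\mathrm{OPT}$ is nonincreasing, $\mathrm{OPT}(\theta\tau)\le\theta^{-2}\mathrm{OPT}(\tau)$ for $0<\theta\le1$, and*
$$\mathrm{OPT}(\tau+\tau')^{-1/2}\le \mathrm{OPT}(\tau)^{-1/2}+\mathrm{OPT}(\tau')^{-1/2}.$$

*Proof.* Monotonicity is immediate, and (1) gives $V(\theta\varepsilon)\le\theta^{-2}V(\varepsilon)$. For the last statement, split $\varepsilon\le\tau+\tau'$ as $a+b$ with $0\le a\le\tau$ and $0\le b\le\tau'$. The numerator of $V(\varepsilon)^{-1/2}=\sum_i\varepsilon_i/\sqrt{\sigma^2\|\varepsilon\|^2+2}$ is additive, and $\|\varepsilon\|\ge\max\{\|a\|,\|b\|\}$. ∎

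In particular, $K\mapsto \mathrm{OPT}(K\tau)$ is continuous on $(0,\infty)$ for $\tau\neq0$. We also use one fact about polymatroids.

**Fact (Edmonds, 1970).** *Let $F$ be a nondecreasing submodular set function on $[n]$ with $F(\emptyset)=0$, and let $u\ge0$. Among vectors $0\le y\le u$ with $y(S)\le F(S)$ for all $S$, every coordinatewise maximal one has total $\min_S\{F(S)+u([n]\setminus S)\}$.*

It applies to $F(S)=g(x(S))$ whenever $x\ge0$ and $g$ is concave and nondecreasing with $g(0)=0$.

## 4 Model

### 4.1 Agents and platforms

Agents are those of the quasi-linear model of Cummings et al. Their costs $0<c_1\le\dots\le c_n$ are known, and we put $v_i=1/c_i$. A *platform* is a set of members together with a nonzero vector $\varepsilon\ge0$ supported on that set. Only members receive its estimate. Member $i$ has utility $f(V(\varepsilon))-c_i\varepsilon_i$, where $f$ is strictly decreasing, concave and differentiable on $[0,\infty)$. An agent on no platform has utility $o$.

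We measure utilities by their distance from $f(0)$. Put
$$L(V)=f(0)-f(V),\qquad B=f(0)-o .$$
A member's *loss* is $\ell_i=L(V)+c_i\varepsilon_i$, and an agent on no platform has loss $B$. The function $L$ is a convex increasing bijection of $[0,\infty)$, so $L(\theta V)\le\theta L(V)$ for $0\le\theta\le1$.

**Assumption 1.** *The monopolist's program is feasible: some platform gives all its members loss at most $B$.*

For asymptotic statements we use the *linear regime*. Here $L(V)=V$, the numbers $\sigma,B>0$ are fixed, all costs lie in a fixed interval $[\underline c,\overline c]\subset(0,\infty)$, and $n\to\infty$. Any linear $f$ takes this form after rescaling utilities. All estimates are uniform over the cost vectors.

### 4.2 Entry

A *market* is a nonempty collection of platforms with disjoint memberships. Events occur in the following order.

1. The platforms announce their weights and noise levels.
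2. A rival may propose a new platform to at most $k$ agents. It *blocks* the market if each of them would have strictly smaller loss there.
3. Data are collected and estimates are released.

A market is *$k$-stable* if $\ell_i\le B$ for all $i$ and no rival blocks it. Let $V_k^*$ be the smallest variance of a platform in a $k$-stable market. Thus $V_0^*$ is the optimum of Cummings et al., and $V_0^*\le V_1^*\le\dots\le V_n^*$. In the linear regime, $V_0^*=\sigma^2/n+O(n^{-2})$, as the choice $\varepsilon_i=B/(2\overline c)$ shows.

To compute $V_k^*$, it suffices to consider one platform with all agents as members. Indeed, the most accurate platform of a stable market can admit everyone else at weight zero, which raises nobody's loss. The vectors $\varepsilon$ of such stable platforms form a compact set, which is nonempty by Theorem 1. So the minimum is attained.

## 5 Characterizing the Optimal Solution under Unrestricted Entry

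**Re-writing the stability constraint.** A rival that promises variance $U$ can ask agent $i$ for a privacy level of up to $v_i(\ell_i-L(U))$. It therefore faces a privacy-constrained program.

**Claim 2.** *No rival of size at most $k$ blocks the losses $\ell$ if and only if*
$$
\mathrm{OPT}\big(1_S\,v\,(\ell-L(U))_+\big)\ge U\qquad\text{for all }U>0\text{ and }|S|\le k. \tag{2}
$$

*Proof.* Suppose $\varepsilon'$ obeys these thresholds and $V(\varepsilon')<U$. Then every $i$ in its support has $L(V(\varepsilon'))+c_i\varepsilon_i'<\ell_i$, so the support blocks. Conversely, suppose $(S,\varepsilon')$ blocks. For $U$ slightly above $V(\varepsilon')$, we still have $L(U)+c_i\varepsilon'_i\le\ell_i$ on $S$, so (2) fails. ∎

For $k=n$, only $S=[n]$ needs to be checked.

Let $V^\circ$ be the solution of
$$
V^\circ=\mathrm{OPT}\big(L(V^\circ)\,v\big). \tag{3}
$$
It exists and is unique, because the right side is continuous and nonincreasing in $V^\circ$ and diverges at zero.

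**Properties of stable markets.** Cummings et al. show that full participation is optimal for a monopolist. Under entry it is forced.

**Claim 3.** *Every $n$-stable market consists of one platform with $w_i>0$ for all $i\in[n]$. That platform satisfies*
$$
\eta=2L'(V)\sum_iv_i\,(V-\sigma^2w_i). \tag{4}
$$

The proof is in Appendix B.1.

**Theorem 1.** *An $n$-stable market exists, and $L(V^\circ)\le B$. The variance $V$ of every $n$-stable market satisfies*
$$V^\circ/4\le V\le 2V^\circ .$$

*Proof.* The function $K\mapsto K+L(\mathrm{OPT}(Kv))$ is continuous and diverges at $0$ and $\infty$. Let $K^*$ minimize it, with value $\ell^*$. Every platform has a member with loss at least $\ell^*$, namely one who maximizes $c_i\varepsilon_i$. In particular $\ell^*\le B$, by Assumption 1.

The platform that admits everyone and solves $\mathrm{OPT}(K^*v)$ has all losses at most $\ell^*$. It is therefore $n$-stable. Also, either $K^*\ge L(V^\circ)$ or $\mathrm{OPT}(K^*v)\ge V^\circ$. In both cases $L(V^\circ)\le\ell^*\le B$.

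Now take any $n$-stable market. For $U=V/2$, convexity gives $\ell_i-L(U)\ge L(U)$ for all $i$. By (2), $\mathrm{OPT}(L(U)v)\ge U$, so $U\le V^\circ$.

For the lower bound, note that
$$\varepsilon\le v\ell\le v(\ell-L(V^\circ))_++L(V^\circ)v .$$
By (2) and (3), each summand has $\mathrm{OPT}$ at least $V^\circ$. Claim 1 then gives $V^{-1/2}\le2(V^\circ)^{-1/2}$. ∎

The monopolist's variance is the smallest $V$ with $\mathrm{OPT}((f(V)-o)v)\le V$. Equation (3) replaces $f(V)-o$ by $f(0)-f(V)$. So better accuracy raises what a monopolist can charge, and lowers what a contested platform can charge.

**Corollary 1.** *If $L(V)=V$, then $V_n^*\le2(B^2V_0^*)^{1/3}$. The exponent $1/3$ cannot be improved.*

*Proof.* We have $V^\circ\le B$ and $\mathrm{OPT}(Bv)\le V_0^*$. Claim 1 gives $V^\circ\le(B/V^\circ)^2V_0^*$, and Theorem 1 gives the bound. For tightness, fix $\sigma$ and $B$ and let every $c_i=\sqrt n$. Then $\mathrm{OPT}(Kv)=(\sigma^2+2/K^2)/n$, so $V_0^*=\Theta(1/n)$ and $V^\circ=\Theta(n^{-1/3})$. ∎

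**A semi-closed form characterization.** We now work in the linear regime. Put
$$
\Lambda=\sum_iv_i,\qquad p=v/\Lambda,\qquad \bar\eta=(4\Lambda)^{1/3},\qquad \bar V=(2\Lambda^2)^{-1/3}=\frac2{\bar\eta^2}=\frac{\bar\eta}{2\Lambda}.
$$
Thus $p$ is the weight vector inversely proportional to cost, and $\bar V=\Theta(n^{-2/3})$. Condition (4) becomes
$$
V=\sigma^2\langle p,w\rangle+\frac{\eta}{2\Lambda}. \tag{5}
$$
Let $G(q)=(3q^{1/3}-q)/2$, and define
$$
\mathcal P=\Big\{w\ge0:\ \sum_iw_i=1,\ \ w(S)\le G(p(S))\text{ for all }S\Big\},\qquad J(w)=\|w\|^2+2\langle p,w\rangle .
$$
Let $w^*$ minimize $J$ on $\mathcal P$. Equivalently, $w^*$ is the point of $\mathcal P$ nearest to $(2/n-p_i)_i$, the reflection of $p$ through the uniform weights.

**Theorem 2.** *In the linear regime:*

*(a) $V_n^*=\bar V+\frac{\sigma^2}{3}J(w^*)+o(1/n)$, and optimal weights satisfy $\|w-w^*\|^2=o(1/n)$.*

*(b) If $\overline c<2\underline c$, then for all large $n$ the optimal $n$-stable platform is unique, and it is exactly*
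$$
w_i=\frac1n+t\Big(\frac1n-p_i\Big),\qquad \eta=\bar\eta\,t^{-1/3}.
$$
*Here $t=1-O(n^{-1/3})$ is the unique root in $(0,1]$ of $\sigma^2\chi\,t^{4/3}(1+t)=\bar V(1-t)$, where $\chi=\sum_i(p_i-1/n)^2$.*

*Proof sketch.* Adding a multiple of (5) to (1) expresses the variance of any stable platform as a strictly convex function of $(w,\eta)$. This gives the lower bounds and identifies the candidates. To prove a candidate stable, we treat two kinds of rivals. Those who can attract everyone are excluded by (5) and convexity. The others are excluded by the inequalities defining $\mathcal P$. The full proof is in Appendix A.1. ∎

In part (b), $c_i<c_j$ implies $w_i<w_j$. For a monopolist, Claim 2 of Cummings et al. gives $w_i\ge w_j$.

The reversal has a simple explanation. A rival that offers less accuracy must compensate agent $i$ by lowering $\varepsilon_i$ in proportion to $1/c_i$. If low-cost agents are already underweighted, this unbalances the rival's weights further and raises its sampling error. The incumbent can then afford to add less noise.

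The gain over the weights $p$ is $\frac43\sigma^2\chi+o(1/n)$. This is of lower order than $\bar V$, but it can be of the same order as the monopolist's entire variance. The factor two cannot be increased: otherwise one agent of cost $\underline c$ among agents of cost $\overline c$ would receive negative weight.

## 6 Characterizing the Optimal Solution under Limited Entry

We now let $1\le k\le n$, and return to general costs and general $f$.

**Re-writing the stability constraint.** Define
$$
\varphi(D)=\min\Big\{BD,\ \inf_{\eta>0}\big[\eta+D\,L(2/\eta^2)\big]\Big\}.
$$
As an infimum of nondecreasing affine functions, $\varphi$ is concave and nondecreasing. Also $\varphi(0)=0$. For $L(V)=V$, it equals $\min\{BD,\,3(D/2)^{1/3}\}$.

Every platform with member set $S$ satisfies
$$
\sum_{i\in S}v_i\ell_i=\eta+v(S)L(V)\ge\varphi(v(S)). \tag{6}
$$
So $\varphi(v(S))$ bounds from below what a group must bear on its own, in units of privacy. Although it ignores sampling error, it also limits how much weight a stable platform can place on the group.

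**Claim 4.** *Suppose the losses $\ell$ are at most $B$ and satisfy (2). Let $0\le\varepsilon\le v\ell$ be nonzero, with weights $w$ and variance $V$. Then $w(S)\le\sqrt{6V}\,\varphi(v(S))$ whenever $|S|\le k$.*

The proof is in Appendix B.2.

**The optimal variance on every instance.** For $0\le j\le n$, cut the agents $j+1,\dots,n$ into consecutive blocks of size $k$, the last possibly shorter. Let $E_j$ be the sum of $\varphi(v(I))$ over these blocks $I$, with $E_n=0$. Put
$$
\Pi_k=\min_{0\le j\le n}\Big(\frac{\sqrt j}{\sigma}+E_j\Big).
$$
The first $j$ agents play the role of the pool, whose contribution is limited by sampling error. The contribution of each later block is limited by its threat to leave.

**Theorem 3.** *For every instance satisfying Assumption 1 and every $1\le k\le n$,*
$$
\frac1{6\,\Pi_k^2}\le V_k^*\le\frac{960}{\Pi_k^2}.
$$

*Proof sketch.* The lower bound sums Claim 4 over the blocks. For the upper bound, we construct small privacy levels with total $\Omega(\Pi_k)$ that charge no group of size at most $k$ more than $\varphi/2$. If the resulting variance is below $V^\circ/8$, the platform is stable. Otherwise Theorem 1 already provides a good enough platform. The full proof is in Appendix A.2. ∎

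**Corollary 2.** *Let $L(V)=V^a$ with $a\ge1$. Fix $a$, $\sigma$, $B>0$ and an interval $[\underline c,\overline c]\subset(0,\infty)$ containing the costs. For large $n$, uniformly over $1\le k\le n$,*
$$V_k^*=\Theta\Big(\frac1n+\frac{k^{4a/(2a+1)}}{n^2}\Big).$$

*Proof.* For $D\ge1/\overline c$ we have $\varphi(D)=\Theta(D^{1/(2a+1)})$. So $E_j=\Theta(nk^{-2a/(2a+1)})$ for $j\le n/2$, while $\sqrt j=\Theta(\sqrt n)$ for $j>n/2$. Together with the choices $j=0$ and $j=n$, this gives $\Pi_k=\Theta(\min\{\sqrt n,\,nk^{-2a/(2a+1)}\})$. ∎

**A semi-closed form solution.** When rivals are large in absolute terms but small relative to the population, each agent acquires a personal threshold.

**Theorem 4.** *In the linear regime, let $k\to\infty$ with $k/n\to0$, and put $\tau_i=3(2k^2c_i)^{-1/3}$. Then*
$$V_k^*=(1+o(1))\,\mathrm{OPT}(\tau).$$
*The solution of $\mathrm{OPT}(\tau)$, scaled by a factor $1-o(1)$, is $k$-stable and attains this value.*

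The proof is in Appendix A.3. The weights of this platform consist of a possibly empty pool, followed by weights proportional to $c_i^{-1/3}$. The monopolist's weights outside the pool are proportional to $c_i^{-1}$.

**Nonlinear estimators.** An incumbent cannot escape the lower bound by using another estimator. Take $\sigma^2=1/4$, suppose its privacy levels satisfy $\varepsilon_i\le1$, and measure its accuracy by worst-case mean squared error over distributions on $[-\frac12,\frac12]$.

Let $T_j$ be the sum of the $n-j$ smallest levels, and put $Q^2=\min_j(j+T_j^2)$. By Theorem 1 of Fallah et al. (2024), the error is $\Omega(\min\{1,Q^{-2}\})$. Capping the levels at $1/Q$ leaves a total of $\min_j(j/Q+T_j)\ge Q/2$, so $\mathrm{OPT}(\varepsilon)\le9/Q^2$.

Appendix A.2 shows that stability against linear rivals forces $\mathrm{OPT}(v\ell)\ge1/(6\Pi_k^2)$. Since $\varepsilon\le v\ell$, the error is $\Omega(\min\{1,\Pi_k^{-2}\})$.

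## A Proofs of the Main Theorems

### A.1 Proof of Theorem 2

For a weight vector $w$ and $z\ge0$, let
$$H_w(z)=\sum_i(w_i-zp_i)_+=\max_S\,[w(S)-z\,p(S)].$$
Differentiation shows that $G(q)=\inf_{z\ge0}[zq+(1+2z)^{-1/2}]$ on $[0,1]$. Hence $G$ is concave and nondecreasing there, and $w\in\mathcal P$ if and only if $H_w(z)\le(1+2z)^{-1/2}$ for all $z\ge0$. Since $G(q)\ge q$, we have $p\in\mathcal P$.

We use the following sufficient condition for stability, proved in Appendix B.3.

**Claim 5.** *Fix $C,\gamma,\gamma'>0$. Suppose the weight vector $w$ satisfies $\gamma p_i\le w_i\le C/n$ for all $i$, and $(1+2z)H_w(z)^2\le1-\gamma'$ for all $z\ge\gamma$. Then exactly one $\eta$ satisfies (5), and $\eta=\bar\eta(1+O(n^{-1/3}))$. For large $n$, the platform $(w,\eta)$ is $n$-stable.*

For any $t>0$, adding $2t$ times (5) to (1) shows that every $n$-stable platform satisfies
$$
(1+2t)V=\sigma^2\big(\|w\|^2+2t\langle p,w\rangle\big)+\frac2{\eta^2}+\frac{t\eta}\Lambda . \tag{7}
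$$

**Part (b).** The left side of the equation for $t$ is nondecreasing and vanishes at $0$. The right side is strictly decreasing and vanishes at $1$. So there is a unique root in $(0,1]$, and $1-t\le2\sigma^2\chi/\bar V=O(n^{-1/3})$.

The stated point has $\|w\|^2=1/n+t^2\chi$ and $\langle p,w\rangle=1/n-t\chi$. For it, (5) reads $\sigma^2\chi\, t(1+t)=\bar V(t^{-1/3}-t^{2/3})$, which is the equation for $t$.

The right side of (7) is strictly convex on $\{\sum_iw_i=1,\ \eta>0\}$. It is minimized where $w+tp$ is constant and $\eta^3=4\Lambda/t$, which is the stated point. That point is therefore the unique optimum, provided it is stable.

Let $R=\overline c/\underline c<2$. Since $np_i\le R$ and $t\le1$,
$$\frac{w_i}{p_i}\ge\frac{1+t}R-t\ge\frac2R-1=:\gamma>0,\qquad w_i\le\frac2n .$$
For a set $S$, put $s=|S|/n$ and $q=p(S)$. Since $R<2$, we have $q\ge s/(2-s)\ge s^2$. Hence
$$w(S)=(1+t)s-tq\le2\sqrt q-q,\qquad w(S)-zq\le2\sqrt q-(1+z)q\le\frac1{1+z}.$$
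For $z\ge\gamma$, this gives $(1+2z)H_w(z)^2\le1-(\gamma/(1+\gamma))^2$. Claim 5 now proves stability.

**Part (a).** With $t=1$ and $r=\eta/\bar\eta$, equation (7) becomes
$$
3V=\sigma^2J(w)+\bar V(r^{-2}+2r). \tag{8}
$$
The function $r^{-2}+2r$ has its unique minimum, equal to $3$, at $r=1$.

*Completing a vector.* Suppose $y\ge0$ and $y(S)\le G(p(S))$ for all $S$. Apply Edmonds' fact with $u=\max\{y,p\}$. The minimum there equals $1$, because $G(q)\ge q$ and $G(1)=1$. So some $\tilde w\in\mathcal P$ satisfies $y\le\tilde w\le\max\{y,p\}$. On a coordinate that is raised, $\partial_iJ\le4p_i\le4p_1$. Therefore
$$
J(\tilde w)\le J(y)+4p_1\big(1-y([n])\big). \tag{9}
$$
Apply this to $y_i=\min\{w_i^*,2p_1\}$. The truncation lowers $J$ by at least $4p_1(1-y([n]))$, so $J(\tilde w)\le J(w^*)$. Thus $\tilde w=w^*$, and $w_i^*\le2p_1=O(1/n)$.

*Upper bound.* Fix $\gamma\in(0,1)$ and let $w=(1-\gamma)w^*+\gamma p$. For $z\ge\gamma$ we have $H_w(z)=(1-\gamma)H_{w^*}\big(\frac{z-\gamma}{1-\gamma}\big)$. Hence
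$$
(1+2z)H_w(z)^2\le\frac{(1-\gamma)^3(1+2z)}{1+2z-3\gamma}\le(1-\gamma)^2(1+2\gamma)<1 .
$$
Claim 5 gives a stable platform with $r=1+O(n^{-1/3})$. The last term of (8) is then $3\bar V+O(n^{-4/3})$. By convexity, $J(w)\le J(w^*)+\gamma J(p)$, and $J(p)=O(1/n)$. Since $\gamma$ is arbitrary,
$$V_n^*\le\bar V+\tfrac{\sigma^2}3J(w^*)+o(1/n).$$

*Lower bound.* Take an optimal platform. By (8) and the upper bound,
$$J(w)\le J(w^*)+o(1/n)=O(1/n),\qquad r\to1,\qquad V=(1+o(1))\bar V .$$
In particular $\|\varepsilon\|^2=\eta^2\|w\|^2=o(1)$.

For $z\ge0$, apply (2) with $U=V+z\eta/\Lambda$. The thresholds are $\eta(w-zp)_+$. Whenever they are nonzero, using them in full gives
$$
V+\frac{z\eta}{\Lambda}\le\frac{2+\sigma^2\|\varepsilon\|^2}{\eta^2H_w(z)^2}.
$$
So $H_w(z)\le(1+\xi)(1+2z)^{-1/2}$ for all $z\ge0$, where $0\le\xi=o(1)$ does not depend on $z$. It follows that $y=w/(1+\xi)$ satisfies $y(S)\le G(p(S))$ for all $S$.

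Complete $y$ to $\tilde w\in\mathcal P$. By (9),
$$J(w^*)\le J(\tilde w)\le J(w)+4p_1\xi=J(w)+o(1/n).$$
Together with (8), this proves the expansion.

Finally, $\|w-\tilde w\|^2\le2\xi^2\|w\|^2+2p_1\xi=o(1/n)$. Optimality of $w^*$ on the convex set $\mathcal P$ gives $\|\tilde w-w^*\|^2\le J(\tilde w)-J(w^*)=o(1/n)$. ∎

### A.2 Proof of Theorem 3

Write $\Pi=\Pi_k$, which is positive.

**Lower bound.** Let $\ell$ be the losses in a $k$-stable market, and let $0\le\varepsilon\le v\ell$ be nonzero. This covers every platform of the market. Apply Cauchy–Schwarz to the first $j$ weights and Claim 4 to each block. Since $\sigma^2\|w\|^2\le V$,
$$
1\le\sqrt j\,\|w\|+\sqrt{6V}\,E_j\le\sqrt{6V}\Big(\frac{\sqrt j}\sigma+E_j\Big).
$$
Minimizing over $j$ gives $\mathrm{OPT}(v\ell)\ge1/(6\Pi^2)$.

**Upper bound: construction.** Put $h=1/(\sigma^2\Pi)$. Call $y$ *admissible* if $0\le y_i\le h$ for all $i$, and $y(S)\le\varphi(v(S))$ for all $|S|\le k$. We construct two admissible vectors.

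The first is $y_i^1=\min\{h,\varphi(kv_i)/k\}$. It is admissible by Jensen's inequality, applied after padding $S$ to $k$ terms with zeros:
$$
\frac1k\sum_{i\in S}\varphi(kv_i)\le\varphi(v(S))\qquad(|S|\le k). \tag{10}
$$
Since $v$ is nonincreasing, its total is $j_1h+\frac1k\sum_{i>j_1}\varphi(kv_i)$ for some $j_1$.

The second, $y^2$, comes from Edmonds' fact with $F(S)=\varphi(v(S))$ and $u_i=h$. Among sets of a given size, a final segment minimizes $F$. So its total is $j_2h+\varphi(\sum_{i>j_2}v_i)$ for some $j_2$.

Let $j=\max\{j_1,j_2\}$. In the definition of $E_j$, every block $I$ after the first satisfies $v(I)\le kv_i$ for each of the $k$ agents $i$ in the preceding block. Hence
$$E_j\le\varphi\Big(\sum_{i>j}v_i\Big)+\frac1k\sum_{i>j}\varphi(kv_i).$$
Using $x^2/\Pi\ge x-\Pi/4$ with $x=\sqrt j/\sigma$, we obtain
$$
y^1([n])+y^2([n])\ge jh+E_j\ge\frac{\sqrt j}\sigma-\frac\Pi4+E_j\ge\frac{3\Pi}4 .
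$$
Let $\varepsilon$ be half of whichever vector has the larger total, and admit all agents as members. Then $\eta\ge3\Pi/16$ and $\varepsilon_i\le h/2$, so
$$
V:=V(\varepsilon)\le\frac{\sigma^2h}{2\eta}+\frac2{\eta^2}\le\Big(\frac83+\frac{512}9\Big)\frac1{\Pi^2}<\frac{60}{\Pi^2}.
$$

**Upper bound: stability.** If $V>V^\circ/8$, then Theorem 1 gives $V_k^*\le V_n^*\le2V^\circ<960/\Pi^2$. So assume $V\le V^\circ/8$. We show that the platform just constructed is $k$-stable.

First, $c_i\varepsilon_i\le c_i\varphi(v_i)/2\le B/2$ and $L(V)\le L(V^\circ)/8\le B/8$. Thus $\ell_i\le B$.

Next, suppose (2) fails for some $U\ge2V$. Let $\varepsilon'$ obey the thresholds and have $V(\varepsilon')<U$. Let $T$ be its support and $\eta'$ its total, and put $D=v(T)$. Summing the threshold inequalities over $T$ gives
$$
\eta'+DL(U)\le\varepsilon(T)+DL(V)\le\tfrac12\varphi(D)+\tfrac12DL(U).
$$
The left side is at least $\varphi(D)$, because $U>2/\eta'^2$. It also strictly exceeds $DL(U)$. This is a contradiction.

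In particular, (2) holds at $U=V^\circ$. For $|S|\le k$ we have
$$1_Sv\ell\le1_Sv(\ell-L(V^\circ))_++L(V^\circ)v .$$
Claim 1 and (3) then give $\mathrm{OPT}(1_Sv\ell)\ge V^\circ/4\ge2V$. By monotonicity, (2) also holds for every $U<2V$. ∎

### A.3 Proof of Theorem 4

For large $k$ we have $\tau_i=\varphi(kv_i)/k=\Theta(k^{-2/3})$. Therefore
$$\mathrm{OPT}(\tau)\le V(\tau)=O(1/n+k^{4/3}/n^2)=o(k^{-2/3}).$$
Fix $\gamma\in(0,1)$.

**Upper bound.** Scale the solution of $\mathrm{OPT}(\tau)$ by $1-\gamma$, and admit everyone. The variance $V$ is at most $(1-\gamma)^{-2}\mathrm{OPT}(\tau)=o(k^{-2/3})$. So eventually $v_i\ell_i=\varepsilon_i+v_iV\le\tau_i$ for all $i$.

Since $\tau_i\le Bv_i$, all losses are at most $B$. By (10), $\sum_{i\in S}v_i\ell_i\le\varphi(v(S))$ whenever $|S|\le k$. By (6), no rival can strictly lower all of these losses. The platform is therefore $k$-stable.

**Lower bound.** Take an optimal $k$-stable platform. By the upper bound, its variance is $V=o(k^{-2/3})$. Call agent $i$ *overcharged* if $\varepsilon_i>(1+\gamma)^2\tau_i$. Cover $[\underline c,\overline c]$ by a fixed number of intervals $[c,(1+\gamma)c]$.

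Suppose one interval contains the costs of $k$ overcharged agents, and put $m=3(c^2/(2k^2))^{1/3}$. Each of them has loss greater than $(1+\gamma)^2m$. A rival with equal weights on these agents and $\eta'=(4k/c)^{1/3}$ gives each a loss of at most
$$\frac{\sigma^2}k+\frac2{\eta'^2}+(1+\gamma)\frac{c\eta'}k\le\frac{\sigma^2}k+(1+\gamma)m .$$
For large $k$ this rival blocks, since $m=\Theta(k^{-2/3})$.

So each interval contains fewer than $k$ overcharged agents. By Claim 4, their total weight is $O(k^{1/3}\sqrt V)=o(1)$. Setting their levels to zero therefore multiplies the variance by at most $1+o(1)$. Dividing the remaining levels by $(1+\gamma)^2$ gives a vector below $\tau$. Hence $\mathrm{OPT}(\tau)\le(1+\gamma)^4(1+o(1))V$.

Letting $\gamma\to0$ sufficiently slowly completes the proof. ∎

## B Proofs of Supporting Claims

### B.1 Proof of Claim 3

Take a platform of smallest variance $V$ in the market. Let $\varepsilon$ be its levels and $A$ their support. Every agent has $\ell_i\ge L(V)+c_i\varepsilon_i$. For members this is an equality. For the others, $\varepsilon_i=0$, other platforms have variance at least $V$, and $B\ge L(V)$.

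For $S\supseteq A$, consider the rival with members $S$ and levels $\varepsilon+\delta1_Sv$. It changes each member's loss by at most
$$\Delta_S(\delta)=\delta+L\big(V(\varepsilon+\delta1_Sv)\big)-L(V).$$
For $S=A$, small $\delta$ of either sign is allowed. Stability therefore forces $\Delta_A'(0)=0$.

If some $j\notin A$, then (1) gives $\Delta_{A\cup\{j\}}'(0)=-2L'(V)v_jV/\eta<0$, so a small $\delta>0$ blocks. Hence $A=[n]$. By (1), the equation $\Delta_{[n]}'(0)=0$ is (4). ∎

### B.2 Proof of Claim 4

Put $y=w/\sqrt V$. By (1), $\eta^2V\ge2$ and $\sigma^2\|w\|^2\le V$. So $y\le\varepsilon\le v\ell$ and $\sigma^2\|y\|^2\le1$.

Let $Y=y(S)$ and $D=v(S)$, and assume $Y>0$. We must show that $\varphi(D)\ge Y/\sqrt6$. Since $\ell_i\le B$, we have $BD\ge Y$.

Choose $U$ with $L(U)=Y/(2D)$, and let $\varepsilon'=1_S(y-L(U)v)_+$. This vector obeys the thresholds in (2), has total at least $Y/2$, and satisfies $\sigma^2\|\varepsilon'\|^2\le1$. Hence
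$$U\le V(\varepsilon')\le12/Y^2 .$$
Now take any $\eta'>0$. Either $\eta'\ge Y/\sqrt6$, or $2/\eta'^2>U$ and so $DL(2/\eta'^2)\ge Y/2$. In both cases $\eta'+DL(2/\eta'^2)\ge Y/\sqrt6$. ∎

### B.3 Proof of Claim 5

With $r=\eta/\bar\eta$, condition (5) reads
$$\bar V(r-r^{-2})=\sigma^2\big(\|w\|^2-\langle p,w\rangle\big)=O(1/n).$$
The left side increases from $-\infty$ to $\infty$. So the solution is unique, and $r=1+O(n^{-1/3})$. It follows that $V=(1+o(1))\bar V$. All losses are $O(n^{-2/3})$, and hence at most $B$ for large $n$.

It remains to check (2) for $S=[n]$. Write $U=V+z\eta/\Lambda$. Since $U>0$ and $V\Lambda/\eta\to1/2$, we have $z>-1$. The thresholds are $\tau=\eta(w-zp)_+$, which we may assume nonzero.

Each $\tau_i$ is $O(n^{-2/3})$, so $\sigma^2\tau_i\sum_j\tau_j<2$ for large $n$. By (1), every partial derivative of $V(\cdot)$ is then negative at every nonzero point of the box $[0,\tau]$. Thus $\mathrm{OPT}(\tau)=V(\tau)$.

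*Case $z\ge\gamma$.* Uniformly in $z$, we have $U=(1+o(1))(1+2z)\bar V$ and
$$
V(\tau)\ge\frac2{\eta^2H_w(z)^2}\ge(1-o(1))\frac{(1+2z)\bar V}{1-\gamma'} .
$$
So $V(\tau)\ge U$ for large $n$.

*Case $z<\gamma$.* Here $z<1$, because $w\ge\gamma p$ forces $\gamma\le1$. No threshold is truncated, so $\tau=\eta(w-zp)$. With $s=1/(1-z)$,
$$V(\tau)=\sigma^2\|p+s(w-p)\|^2+\frac{2s^2}{\eta^2}.$$
This is convex in $s$ and equals $V$ at $s=1$. By (5), its derivative there is $2(V-\sigma^2\langle p,w\rangle)=\eta/\Lambda$. Since $s-1\ge z$,
$$V(\tau)\ge V+(s-1)\frac\eta\Lambda\ge U .$$
So (2) holds in both cases. ∎
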